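# An Analog Associative Memory That Survives the Failure of a Constant Fraction of Its Hidden Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the Hopfield continuous-time network with tanh neurons, and ask how many real-valued vectors it can store when some hidden neurons fail and emit arbitrary signals in $[-1,1]$. We prove that any $M$ vectors of dimension $I$ can be stored with $O(I+\sqrt{IM})$ neurons, while a small fixed fraction of the hidden neurons fail. A cue, loaded by an affine map, recalls the nearest stored vector unless it lies within a prescribed margin of a tie. With faults, the output settles within any prescribed distance $\varepsilon$ of that vector. Without faults, it converges to the vector exactly, at an exponentially stable equilibrium. The number of neurons is optimal up to a constant factor, even among networks that tolerate no faults. The same method protects an arbitrary network of $n$ neurons: $O(n)$ neurons reproduce its motion in real time, up to a disturbance of size $\varepsilon$, under such faults. The weights are asymmetric, and are polynomially bounded in $1/\varepsilon$ and the size of the data.

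## I. INTRODUCTION

Atiya and Abu-Mostafa [1] studied the storage of analog vectors as stable equilibria of Hopfield's continuous network [2]. They showed that $J$ hidden neurons can store any $J+1$ vectors. They also showed that $N$ neurons in all cannot store more than $N(N+1)/I$ arbitrary vectors of dimension $I$. They preferred their memory to a winner-take-all circuit because it is distributed, so that a fault need not destroy a stored vector. They proved nothing about faults, however, and they left the basins of attraction to simulation.

Faults are a particular difficulty for analog values. A binary neuron ignores a small change in its input, whereas an analog neuron passes it on. Replication does not solve the problem. If a constant fraction of the neurons may fail in the worst places, there is room for only a constant number of protected groups. Any circuit that corrects errors is also exposed to the same faults.

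We show that three requirements can nevertheless be met together:

- a capacity of order $N^2/I$, once $N$ exceeds a constant multiple of $I$;
- recall of the nearest stored vector, for every cue that is not nearly tied;
- any prescribed accuracy, when a constant fraction of the hidden neurons behave arbitrarily.

We also show that every network can be given this protection at the cost of a constant factor in size. We know of no earlier proof of either result, nor of a memory meeting the first two requirements alone.

Dense associative memories, in the circuit form of Krotov and Hopfield [3], use one hidden neuron per stored vector. The model of [4] has exponentially many stable states, but their positions cannot be prescribed independently. Feedforward networks can memorize $M$ examples with about $\sqrt M$ neurons [5], without control of basins or faults.

Reliable computation with unreliable parts goes back to von Neumann [6]. Spielman [7] computed on encoded data with polylogarithmic overhead, and Gál and Szegedy [8] considered adversarial faults. These works concern discrete computation, to which our results do not apply. Work on neural networks includes replication [9], bounds on the propagation of faults [10], and memories with noisy neurons whose patterns lie in a subspace [11].

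The closest mechanism is that of the balanced networks of Boerlin, Machens, and Denève [12] and Barrett, Denève, and Machens [13]. There, fast feedback makes the surviving neurons restore a linear readout. Polynomial dynamics have been added by assuming multiplicative synapses [14]. We borrow the feedback idea, and combine it with $\ell_1$ decoding [15] and sliding mode control [16]. The main difficulty is that all nonlinear operations must now be done by neurons that may fail. We overcome it by using only one kind of operation on vectors, multiplication by a scalar, which takes codewords to codewords. The polynomial evaluation scheme of Paterson and Stockmeyer [17] shows that a bounded number of such operations can read a table with order $N^2$ entries.

Section II describes the model and the protecting architecture. Section III shows how to program it. Section IV treats arbitrary networks, and Section V constructs the memory. Section VI gives the capacity, and Section VII concludes.

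## II. THE NETWORK

A network of $N$ neurons obeys

$$\dot u=-u+Wx+\theta. \tag{1}$$

A working neuron emits $x_i=f(u_i)$, where $f=\tanh$. The matrix $W$ is unrestricted, and "weights" will include the thresholds. The neurons are divided into visible and hidden ones.

A *faulty* neuron emits an arbitrary measurable signal with values in $[-1,1]$. We say that *at most $k$ neurons fail per window $T$* if, in every time interval of length $T$, at most $k$ hidden neurons are ever faulty. This includes $k$ permanent faults, and it lets faults move. The network is not told where they are. Visible neurons are assumed to work.

As in [1], a cue determines the initial state of the hidden neurons as well as the visible ones. We require $u(0)$ to be an affine function of the cue, and call this function the *loading map*.

The norm $|\cdot|$ is Euclidean. Curves are absolutely continuous, and differential relations hold almost everywhere. The letters $c,C$ denote positive constants. We write $\mathrm{poly}(B)$, for $B\ge2$, for a quantity of magnitude at most $B^C$. We write $a\ll b$ when $b$ is chosen as a sufficiently large fixed power of $a$. Constants may depend on the integer $r$ defined below. In Sections IV–VI they are absolute.

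We begin with a limitation, which explains why large weights will be needed.

**Theorem 1:** Let all weights be at most $B\ge1$ in magnitude. Suppose that, from a given initial state, $u_i(t)$ lies in a fixed interval of length $\varepsilon\le1$ for all $t\ge t_0$, whatever one faulty neuron $j\ne i$ emits. Then $|w_{ij}|\le3NB\sqrt\varepsilon$.

*Proof:* After a sufficiently long time, all potentials have speed at most $4NB$. From such a moment on, compare the run in which $j$ emits $\operatorname{sign}(w_{ij})$ with the run in which it emits the opposite. After a further time $\tau$, the difference $\Delta$ between the two values of $u_i$ satisfies

$$\dot\Delta\ge2|w_{ij}|-\varepsilon-8N^2B^2\tau.$$

Integrate up to $\tau=\sqrt\varepsilon/(2NB)$ and use $\Delta\le\varepsilon$. ∎

Thus, for fixed $N$, the hidden neurons lose all influence on the output unless the weights grow at least like $\varepsilon^{-1/2}$.

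Our architecture uses the following standard real code (compare Kashin [18]).

**Lemma 1:** There is an absolute constant $C_1$ such that, for $L\ge C_1d$, there exist $g_1,\dots,g_L\in\mathbb R^d$ with

$$\frac1L\sum_k|g_k\cdot e|\ge\frac{|e|}2,\qquad \frac1L\sum_k(g_k\cdot e)^2\le4|e|^2\qquad(e\in\mathbb R^d). \tag{2}$$

Consequently, every set $\mathcal F$ of at most $L/256$ indices satisfies

$$\frac1L\sum_{k\in\mathcal F}|g_k\cdot e|\le\frac{|e|}8,\qquad \frac1L\sum_{k\notin\mathcal F}|g_k\cdot e|\ge\frac{3|e|}8. \tag{3}$$

*Proof:* Take independent standard Gaussian vectors. The second inequality in (2) is the usual bound on the norm of a Gaussian matrix, and fails with probability $e^{-cL}$. For a fixed unit vector, the first average has mean $\sqrt{2/\pi}$ and falls below $0.7$ with probability at most $e^{-L/250}$. Apply this to a $0.1$-net of the sphere with at most $21^d$ points. The second inequality makes the average $2$-Lipschitz in $e$, so (2) follows. The Cauchy–Schwarz inequality gives (3). ∎

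A map between Euclidean spaces has *order $r$* if it is the sum of an affine map and at most $r$ terms of the forms

$$\ell(z)A(z)\qquad\text{or}\qquad f(\ell(z))\,a.$$

Here $\ell$ is an affine scalar function, $A$ is an affine vector function, and $a$ is a constant vector. The map has *size $B$* if its dimensions and the magnitudes of its coefficients are at most $B$.

**Theorem 2:** Let $G:\mathbb R^d\to\mathbb R^d$ have order $r$ and size $B$. Let $C_1d\le L\le B$ and $0<\eta<1$. There is a network with at most $(4r+2)L$ hidden neurons and weights $\mathrm{poly}(B/\eta)$, loaded by an affine function of $z_0\in\mathbb R^d$, with the following property.

If at most $L/256$ neurons fail per window $T=C\log(B/\eta)$, then there are curves $z,s$ with $z(0)=s(0)=z_0$ such that, as long as $|z|\le B$,

$$|\dot z-G(z)|\le\eta,\qquad |s-z|\le\eta.$$

The visible potentials are any chosen coordinates of $s$.

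*Proof:* Put $\Phi(z)=z+G(z)$. Choose $R=\mathrm{poly}(B)$, with $R\ge1$, so that $|\Phi|\le R/8$ on the ball of radius $B+1$. Choose $B/\eta\ll K\ll1/\mu$.

Each scalar function $g_k\cdot\Phi$ is an affine function plus at most $r$ terms. Each term is a multiple of a sigmoid or a product of two affine functions. Use $4ab=(a+b)^2-(a-b)^2$ and

$$\frac{f(\mu a)}\mu=a+O(\mu^2|a|^3),\qquad \frac{f(1+\mu a)+f(1-\mu a)-2f(1)}{\mu^2f''(1)}=a^2+O(\mu^2a^4).$$

These expansions may be differentiated once. We obtain at most $4r+1$ sigmoids of affine functions of $s$, and an affine combination of them equal to $g_k\cdot\Phi(s)+\psi_k(s)$, where

$$|\psi_k|,\ |D\psi_k|\le K^{-2}\qquad(|s|\le B+1). \tag{4}$$

The network has $L$ *units*. Unit $k$ has one *computing neuron* for each of these sigmoids, and one *comparator*. Let $o_k$ be the above combination, applied to the actual outputs of the computing neurons. Let $x_k$ be the output of the comparator. Define

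$$\dot s=-s+\frac RL\sum_kg_kx_k,\qquad \dot\xi_k=-\xi_k+o_k, \tag{5}$$

with $s(0)=z_0$ and $\xi_k(0)=g_k\cdot z_0$. The potential of a computing neuron is its affine function of $s$. The potential of comparator $k$ is $K(\xi_k-g_k\cdot s)$. The visible potentials are coordinates of $s$.

All potentials are therefore affine in $(s,\xi)$. By (5) they satisfy an equation of the form (1), whatever the outputs are. This defines the weights and the loading map.

Define $z$ by $\dot z=-z+\Phi(s)$ and $z(0)=z_0$. Put $e=s-z$ and $\omega_k=\xi_k-g_k\cdot z$. Both start at zero, and

$$\dot e=-e-\Phi(s)+\frac RL\sum_kg_kx_k,\qquad \dot\omega_k=-\omega_k+o_k-g_k\cdot\Phi(s). \tag{6}$$

Suppose $|s|\le B+1$ up to time $t$. Call a unit *sound* if none of its neurons has been faulty during $[t-T,t]$. At most $L/256$ units are not sound. For a sound unit, (4) and (6) give

$$|\omega_k(t)|\le K^{-2}+e^{-T}\mathrm{poly}(1/\mu)\le1/K.$$

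Its comparator emits $x_k=f(K(\omega_k-g_k\cdot e))$. Since $af(Ka)\ge|a|-1/K$ for real $a$, we get

$$(g_k\cdot e)x_k\le-|g_k\cdot e|+3/K.$$

For every other unit, $(g_k\cdot e)x_k\le|g_k\cdot e|$. Hence (3) and (6) give

$$e\cdot\dot e\le\frac R8|e|-\frac R4|e|+\frac{3R}K.$$

It follows that

$$|e|\le24/K. \tag{7}$$

In particular, $|s|$ cannot reach $B+1$ while $|z|\le B$. Finally, $\dot z-G(z)=\Phi(s)-\Phi(z)$ has norm at most $\mathrm{poly}(B)/K\le\eta$. ∎

*Remarks:*

a) No hidden neuron is assumed reliable. The comparators are counted among the neurons that may fail.

b) The proof allows an error $\varrho$ in the output of every working hidden neuron, if $1/\mu\ll1/\varrho$. This adds at most $K^{-2}$ to $|\omega_k|$ and $2R\varrho|e|$ to $e\cdot\dot e$. Rounding the weights produces errors of this kind, so $O(\log(B/\eta))$ bits per weight suffice.

## III. PROGRAMMING THE NETWORK

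Theorem 2 tolerates a constant fraction of faults only when $r$ is bounded. We now show how much can be done with bounded $r$. We identify $\mathbb C$ with $\mathbb R^2$.

A *program* of length $r$ has an input vector $w$ and blocks $p_1,\dots,p_r$. Each block is a vector, defined by one of two rules.

1) The block $p_j$ is a map of order $2$ applied to $(w,p_1,\dots,p_{j-1})$.

2) The block is a *chain*, $p_j=a+\nu Sp_j$. Here the complex vector $a$ and the complex *multiplier* $\nu$ are affine in $(w,p_1,\dots,p_{j-1})$. The operator $S$ shifts the entries by a fixed positive number of places and fills in zeros.

Since $S$ is nilpotent, the rules determine $p=p^*(w)$ uniquely. The program defines the vector field $H(w)=A(w,p^*(w))$, where $A$ is an affine map.

The *dimension* $d$ of the program is the real dimension of $(w,p)$. Its *size* is a bound on $d$ and on all coefficients. An input is *regular* if all multipliers satisfy $|\nu|\le1+1/d$.

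**Lemma 2:** Let $H$ be given by a program of length $r$, dimension $d$, and size $B$. Let $Cd\le J\le B$ and $0<\eta<1$. There is a network with $J$ hidden neurons and weights $\mathrm{poly}(B/\eta)$, loaded by an affine function of $(w_0,p^*(w_0))$, with the following property.

If at most $cJ$ neurons fail per window $C\log(B/\eta)$, there is a curve $w$ with $w(0)=w_0$ such that, as long as $w$ is regular and $|w|\le B$,

$$|\dot w-H(w)|\le\eta,$$

and the visible potentials are within $\eta$ of chosen coordinates of $w$.

*Proof:* Let $E(w,p)$ be the list of right-hand sides of the rules, minus $p$. Choose $B/\eta\ll\kappa$ and consider

$$\dot w=A(w,p),\qquad \dot p=\kappa E(w,p). \tag{8}$$

This field has order $2r$ and size $\mathrm{poly}(\kappa)$. Apply Theorem 2 to it, with $z=(w,p)$, tolerance $\eta/2$, and $L=\lfloor J/(8r+2)\rfloor$. Leave any remaining neurons unconnected.

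At a regular input, $(\mathrm{Id}-\nu S)^{-1}=\sum_{k<d}\nu^kS^k$ has norm at most $3d$. Hence $p^*$ and $Dp^*$ are $\mathrm{poly}(B)$ when $|w|\le B$.

Put $\Delta_j=p_j-p_j^*(w)$, which is initially zero. While $|\Delta|\le B^{-4}$, the actual multipliers have modulus at most $1+2/d$, and $\dot w$ is $\mathrm{poly}(B)$. Thus

$$\dot\Delta_j=\kappa(-\Delta_j+\nu S\Delta_j+\rho_j),\qquad |\rho_j|\le\mathrm{poly}(B)\Big(\kappa^{-1}+\sum_{i<j}|\Delta_i|\Big), \tag{9}$$

where $\nu=0$ for rule 1.

By (9), the supremum in time of an entry of $\Delta_j$ is at most $\sup|\rho_j|$ plus $1+2/d$ times the supremum of its predecessor under $S$. Every entry is therefore at most $8d\sup|\rho_j|$. Induction on $j$ gives $|\Delta|\le\mathrm{poly}(B)/\kappa$.

So the provisional bound on $\Delta$ is never reached, and $z$ stays in the ball of Theorem 2. Also $|\Delta|\le\eta$ and $|A(w,p)-H(w)|\le\eta/2$. ∎

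The next lemma is the scheme of [17], together with its transpose.

**Lemma 3:** Let $a(\zeta)$ be a polynomial of degree at most $D$ with coefficients in $\mathbb C^n$. Four chains, of total dimension $O(n+\sqrt{nD})$, compute $a(\zeta)$ and $v\cdot a(\zeta)$ from $\zeta\in\mathbb C$ and $v\in\mathbb R^n$. In a program of dimension $d$ containing these chains, their multipliers have modulus at most $1+1/d$ whenever

$$|\zeta|\le1+\frac1{2d^2}. \tag{10}$$

*Proof:* Put $P=\lceil\sqrt{nD}\rceil$ and $Q=\lceil(D+1)/P\rceil$. Write

$$a(\zeta)=\sum_{k<P}\sum_{j<Q}\alpha_{kj}\,\zeta^k(\zeta^P)^j.$$

The first chain is $(1,\zeta,\dots,\zeta^P)$. The vectors $\sum_k\alpha_{kj}\zeta^k$ are linear in it. The second chain combines them by Horner's rule, with multiplier $\zeta^P$, and ends in $a(\zeta)$.

The third chain is $(v,\zeta^Pv,\dots,\zeta^{P(Q-1)}v)$. The numbers $\sum_j\alpha_{kj}\cdot(\zeta^{Pj}v)$ are linear in it. The fourth chain combines them by Horner's rule, with multiplier $\zeta$, and ends in $v\cdot a(\zeta)$.

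The dimension is $O(P+nQ)$. The last assertion follows from $P\le d$. ∎

We use polynomials as tables. Let $\zeta_m=e^{i\varphi_m}$, with $\varphi_m=2\pi m/D$. By the discrete Fourier transform, any values $a_0,\dots,a_{D-1}$ are taken at these *nodes* by a polynomial of degree less than $D$, with coefficients of norm at most $\max|a_m|$. Since $d^2\ge D$, we have $|\zeta|^D<2$ on the disc (10). There the polynomial and its derivative are at most $2D^2\max|a_m|$.

## IV. PROTECTING AN ARBITRARY NETWORK

Consider a vector field on $\mathbb R^n$ of the form

$$F(v)=-v+\sum_{m=1}^Ma_mf(b_m\cdot v+\vartheta_m). \tag{11}$$

Every network of $n$ working neurons has this form with $M=n+1$, the last term supplying the thresholds. For such a network, the following theorem uses $O(n)$ neurons.

**Theorem 3:** Let $0<\varepsilon<1$ and $J\ge C(n+\sqrt{nM})$. Let $\Lambda$ bound $J$, $1/\varepsilon$, and all $|a_m|,|b_m|,|\vartheta_m|$. There is a network with $n$ visible and $J$ hidden neurons, weights $\mathrm{poly}(\Lambda)$, and an affine loading map, with the following property.

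Load any $v_0$ with $|v_0|\le\Lambda$, and let at most $cJ$ neurons fail per window $C\log\Lambda$. Then, for all $t\ge0$, the visible potentials are within $\varepsilon$ of a curve $\tilde v$ satisfying

$$\tilde v(0)=v_0,\qquad |\dot{\tilde v}-F(\tilde v)|\le\varepsilon.$$

*Proof:* A fast clock will visit the terms of (11) one at a time. Put $D=M+1$, and let $a_0,b_0,\vartheta_0$ be zero. Let $a(\zeta),b(\zeta),\vartheta(\zeta)$ interpolate the three tables. Choose $\Lambda\ll\lambda\ll\Omega\ll1/\eta$, and consider

$$\begin{aligned}
\dot\zeta&=(i\Omega+1-|\zeta|^2)\zeta,\\
\dot v&=-v+\chi(\zeta)\,f\big(\mathrm{Re}[v\cdot b(\zeta)+\vartheta(\zeta)]\big)\,\mathrm{Re}\,a(\zeta),
\end{aligned} \tag{12}$$

where

$$\chi(\zeta)=\chi_0\big[1+f(\lambda(\mathrm{Re}\,\zeta^D-1))\big].$$

Choose $\chi_0$ so that $\chi(e^{i\varphi})/2\pi$ is a probability density on each arc $|\varphi-\varphi_m|\le\pi/D$. For $\tau\ge0$ we have $e^{-2\tau}\le1+f(-\tau)\le2e^{-2\tau}$. Hence $\chi_0=O(D\sqrt\lambda)$, and the mean of $|\varphi-\varphi_m|$ under this density is $O(\lambda^{-1/2})$.

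By Lemma 3, (12) is given by a program of bounded length, dimension $O(n+\sqrt{nM})$, and size $\mathrm{poly}(\Omega)$. Start at $\zeta=1$, $v=v_0$. The chains are then affine in $v_0$. All other blocks are constant, because $b(1)=0$. Lemma 2 therefore gives a network with an affine loading map, which follows (12) with a disturbance of at most $\eta$.

Write $\zeta=|\zeta|e^{i\varphi}$. The first equation gives

$$\big||\zeta|-1\big|\le\eta,\qquad |\dot\varphi-\Omega|\le2\eta.$$

In particular, the input stays regular. We argue up to the first time at which $|v|$ reaches $Z=(M+1)\Lambda+2$.

Let $\Psi(v,\varphi)$ be the right-hand side for $v$ at $\zeta=e^{i\varphi}$, and let $\bar\Psi(v)$ be its mean over $\varphi$. The concentration of $\chi$ gives

$$|\bar\Psi(v)-F(v)|\le\mathrm{poly}(\Lambda)\lambda^{-1/2}.$$

The function

$$U(v,\varphi)=\int_0^\varphi[\Psi(v,\tau)-\bar\Psi(v)]\,d\tau$$

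is periodic in $\varphi$. It and its first derivatives are $\mathrm{poly}(\lambda)$.

Set $\tilde v=v-U(v,\varphi)/\Omega$. Then $\tilde v(0)=v_0$ and $|\tilde v-v|\le\mathrm{poly}(\lambda)/\Omega$. Differentiation cancels the oscillating part of $\Psi$, leaving

$$|\dot{\tilde v}-\bar\Psi(v)|\le\mathrm{poly}(\lambda)(\eta+1/\Omega).$$

Thus $|\dot{\tilde v}-F(\tilde v)|\le\varepsilon$ and $|\tilde v-v|\le\varepsilon/2$. By (11), $|\tilde v|\le Z-1$, so $|v|$ never reaches $Z$. The visible potentials are within $\eta$ of $v$, which completes the proof. ∎

## V. THE ASSOCIATIVE MEMORY

The clock in Theorem 3 never stops. For a memory we want true equilibria, so we use a clock that scans the table once and then comes to rest.

Let $y_1,\dots,y_M\in(-1,1)^I$ be distinct. Let $0<\varepsilon<1$ be any number small enough that all components have magnitude at most $1-\varepsilon$, and $|y_m-y_l|^2\ge\varepsilon$ for $m\ne l$. Define

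$$V_m=\{q\in[-1,1]^I:\ |q-y_m|^2+\varepsilon\le|q-y_l|^2\text{ for all }l\ne m\}.$$

This set is convex and contains $y_m$. As $\varepsilon\to0$, it grows to include every cue whose unique nearest vector is $y_m$.

**Theorem 4:** Let $J\ge C(I+\sqrt{IM})$ and $\Lambda=J/\varepsilon$. There is a network with $I$ visible and $J$ hidden neurons, weights $\mathrm{poly}(\Lambda)$, and an affine loading map, such that the following hold for every $m$ and every cue $q_0\in V_m$.

a) If at most $cJ$ neurons fail per window $C\log\Lambda$, the visible output is within $\varepsilon$ of $y_m$ for all $t\ge C\log\Lambda$.

b) If there are no faults, the state converges to an exponentially stable equilibrium. This equilibrium is the same for all cues in $V_m$, and its visible output is exactly $y_m$.

The proof occupies the rest of this section. By increasing $C$, we may assume that $\Lambda$ exceeds any required absolute constant.

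### A. The Design

Take $D=4(M+1)$, so that $\zeta_0=1$ and $\zeta_{M+1}=i$. Give node $k$ the score

$$\sigma_k(q)=\begin{cases}2q\cdot y_k-|y_k|^2+3I+1,&1\le k\le M,\\ -1,&\text{otherwise.}\end{cases}$$

Choose tables $b,\vartheta$ with $q\cdot b(\zeta_k)+\vartheta(\zeta_k)=\sigma_k(q)$. Choose an output table $a$ whose values $a_k=a(\zeta_k)\in\mathbb R^I$ satisfy

$$|a_k-f^{-1}(y_k)|\le\varepsilon/2\qquad(1\le k\le M), \tag{13}$$

and vanish at the other nodes. All parameters and estimates below are uniform over (13). We use this freedom at the end.

Choose $\Lambda\ll\lambda\ll\Omega\ll\Gamma\ll1/\eta$. Define a running score and a gate by

$$\sigma=\mathrm{Re}[q\cdot b(\zeta)+\vartheta(\zeta)]-\lambda(1-\mathrm{Re}\,\zeta^D),\qquad \gamma=\Gamma\big[1+f(\Gamma(\sigma-h))\big].$$

The variables $w=(q,\zeta,h,\beta,v)$ follow

$$\begin{aligned}
\dot q&=-q,& q(0)&=q_0,\\
\dot\zeta&=\Omega(1-\zeta^2),&\zeta(0)&=i,\\
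\dot h&=-h+\gamma,&h(0)&=0,\\
\dot\beta&=\beta(1-\beta^D)/D+\lambda\gamma(\zeta-\beta),&\beta(0)&=1,\\
\dot v&=-v+\mathrm{Re}\,a(\beta),&v(0)&=0.
\end{aligned} \tag{14}$$

The clock $\zeta$ passes over the nodes. The real variable $h$ records the best score so far, and the complex variable $\beta$ records where it occurred. The visible potentials follow $v$.

By Lemma 3, (14) is given by a program of bounded length, dimension $d=O(I+\sqrt{IM})$, and size $B=\mathrm{poly}(\Gamma)$. Initially $\sigma=-1$ for every cue, so all blocks start at affine functions of $q_0$. Our network is the one supplied by Lemma 2.

### B. Recall Under Faults

We analyze (14) with a disturbance of at most $\eta$. We do so while $|w|\le B$ and both $\zeta$ and $\beta$ lie in the disc (10). The estimates will show that these bounds are never reached.

*The clock.* Without disturbance, $\zeta=e^{i\varphi}$ with $\tan(\varphi/2)=e^{-2\Omega t}$, so that $\cos\varphi=\tanh(2\Omega t)$. Keep $\varphi$ for this function. The deviation $\Delta=\zeta-e^{i\varphi}$ satisfies

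$$\frac d{dt}|\Delta|\le-\Omega(2\cos\varphi-|\Delta|)|\Delta|+\eta.$$

While $|\Delta|\le1$, integration gives $|\Delta|\le2\eta/\Omega\le\eta$. This therefore holds always. Also $|q-e^{-t}q_0|\le\eta$. The angle $\varphi$ decreases from $\pi/2$ and reaches $\pi/D$ at a time $t_1\le D/\Omega$.

*The score.* Put $\sigma^*=\sigma_m(q_0)$. Then $1\le\sigma^*\le4I+1$, and $\sigma_k(q_0)\le\sigma^*-\varepsilon$ for $k\ne m$.

Let $\varphi_k$ be a node angle nearest to $\varphi$. The interpolated score is $\mathrm{poly}(\Lambda)$-Lipschitz in $\varphi$, and $1-\cos D\varphi\ge(\varphi-\varphi_k)^2$. Up to time $t_1$, the cue changes by at most $\mathrm{poly}(\Lambda)/\Omega$. After $t_1$ we have $k=0$, and $\sigma_0$ does not depend on the cue. Hence, at all times,

$$\sigma\le\sigma_k(q_0)+\frac\varepsilon{16}-\frac\lambda2(\varphi-\varphi_k)^2. \tag{15}$$

Let $[t_a,t_b]\subset[0,t_1]$ be the interval on which $|\varphi-\varphi_m|\le2/\sqrt\lambda$. Outside it, (15) gives $\sigma\le\sigma^*-15\varepsilon/16$. Inside it, around the moment when $\varphi=\varphi_m$, we have $\sigma\ge\sigma^*-\varepsilon/8$ for a time at least $1/\mathrm{poly}(\Omega)$.

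*The record.* The gate is positive. It is at least $\Gamma$ when $\sigma\ge h$. When $\sigma\le h-\varepsilon/16$, it is at most $2\Gamma e^{-\Gamma\varepsilon/8}\le\eta$.

It follows that $-\eta\le h\le\sigma^*+1$ always, and that $h\le\sigma^*-7\varepsilon/8$ up to time $t_a$. Indeed, at either upper boundary $\gamma\le\eta$, so $\dot h<0$.

Since $\Omega\ll\Gamma$, the variable $h$ reaches $\sigma^*-\varepsilon/8$ during $[t_a,t_b]$. Before $t_1$ it can then lose at most $(\sigma^*+2)t_1\le\varepsilon/8$. Thus $h\ge\sigma^*-\varepsilon/4$ on $[t_b,t_1]$. After $t_1$, (15) gives $\sigma\le-15/16$. These facts and the equation for $h$ yield

$$\int_{t_a}^{t_b}\gamma\,dt\ge\frac\varepsilon2,\qquad \gamma(t)\le\eta\quad(t\ge t_b). \tag{16}$$

*The address.* On the disc (10), the term $\beta(1-\beta^D)/D$ and the disturbance together have modulus at most $1$. The gate term does not increase $|\beta|$ when $|\beta|\ge1+\eta$. Hence $|\beta|\le1+\eta+t_1$ up to time $t_1$.

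Put $\alpha=3/\sqrt\lambda$. On $[t_a,t_b]$ we have $|\zeta-\zeta_m|\le\alpha$, and therefore

$$\frac d{dt}|\beta-\zeta_m|\le-\lambda\gamma\,(|\beta-\zeta_m|-\alpha)+1.$$

By (16),

$$|\beta(t_b)-\zeta_m|\le\alpha+3e^{-\lambda\varepsilon/2}+t_1\le2\alpha.$$

The function $\beta(1-\beta^D)/D$ vanishes at $\zeta_m$ and has derivative $-1$ there. Its second derivative is $O(D)$ nearby. So, for $t\ge t_b$ and $|\beta-\zeta_m|\le2\alpha$,

$$\frac d{dt}|\beta-\zeta_m|\le-\tfrac12|\beta-\zeta_m|+4\lambda\eta.$$

Thus $\beta$ remains within $2\alpha$ of $\zeta_m$. All variables are $\mathrm{poly}(\Lambda)$, and $\zeta,\beta$ stay strictly inside (10). The analysis is therefore valid for all time.

*The output.* After $t_b$ we have $|\mathrm{Re}\,a(\beta)-a_m|\le\mathrm{poly}(\Lambda)\alpha$. By the last equation of (14), the visible potentials are within $\varepsilon/2$ of $a_m$ for $t\ge C\log\Lambda$. Since $f$ is $1$-Lipschitz, (13) proves part a).

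The same inequalities give

$$\limsup_{t\to\infty}|w(t)-w^\circ|\le\mathrm{poly}(B)\,\eta,\qquad w^\circ=(0,1,0,\zeta_m,a_m). \tag{17}$$

### C. Exact Storage Without Faults

Suppose now that all neurons work. The variables $(z,e,\omega)$ of Theorem 2, where $z=(w,p)$ and $s=z+e$, then obey a smooth autonomous system. We first show that every solution of its variational equation along our trajectory decays exponentially.

Take $t_2$ so large that $s$ remains within $\mathrm{poly}(B)\eta$ of $z^\circ=(w^\circ,p^*(w^\circ))$ from then on. This is possible by (17) and the proof of Lemma 2. For $t_3>t_2$, put

$$\|X\|=\sup_{t_2\le t\le t_3}e^{t/2}|X(t)|.$$

We write $\lesssim$ for an inequality that holds up to an additive constant independent of $t_3$. Variations carry the prefix $\delta$.

*The comparators.* Here $\dot\omega_k=-\omega_k+\psi_k(s)$, so (4) gives $\|\delta\omega_k\|\lesssim2K^{-2}\|\delta s\|$. From (6),

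$$\delta\dot e=-\delta e-D\Phi(s)\delta s+\frac{KR}L\sum_kf'_k\,g_k(\delta\omega_k-g_k\cdot\delta e),$$

where $f'_k=f'(K(\omega_k-g_k\cdot e))$.

By (2) and (7), at most $L/256$ indices have $K|g_k\cdot e|>768$. For all others, $f'_k\ge f'(769)$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1L\sum_kf'_k\,g_kg_k^T\succeq(3/8)^2f'(769)\,\mathrm{Id}.$$

Hence $\|\delta e\|\lesssim\mathrm{poly}(\kappa)K^{-1}\|\delta s\|$. Since $\delta s=\delta z+\delta e$ and $\kappa\ll K$, we obtain

$$\|\delta e\|+\|D\Phi(s)\delta e\|\lesssim\eta\|\delta z\|. \tag{18}$$

*The blocks.* We have $\delta\dot z=DG(s)\delta z+D\Phi(s)\delta e$, where $G$ is the field (8). Put $\Delta=\delta p-Dp^*(w^\circ)\delta w$. Differentiating $E(w,p^*(w))=0$ shows that $DE(z^\circ)\delta z=E_p(z^\circ)\Delta$. Also $DE(s)-DE(z^\circ)$ is at most $\mathrm{poly}(B)\eta$. Using (18) and $1/\kappa\le\eta$, we get

$$\dot\Delta=\kappa\big(E_p(z^\circ)\Delta+\rho\big),\qquad \delta\dot w=DH(w^\circ)\delta w+A_p\Delta+\rho',$$

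with $\|\rho\|+\|\rho'\|\lesssim\mathrm{poly}(B)\eta\|\delta z\|$.

The first equation has the triangular form (9). The argument used there applies in the weighted norm, with an extra factor $\kappa/(\kappa-1/2)$ at each step. It gives $\|\Delta\|\lesssim\mathrm{poly}(B)\eta\|\delta z\|$.

*The variables of (14).* In the order $q,\zeta,h,\beta,v$, the matrix $DH(w^\circ)$ is block triangular with entries $\mathrm{poly}(B)$. Its five diagonal blocks are the identity times

$$-1,\quad-2\Omega,\quad-1+\partial\gamma/\partial h,\quad-1-\lambda\gamma,\quad-1.$$

Each of these numbers is at most $-1$. Solving block by block gives $\|\delta w\|\lesssim\mathrm{poly}(B)\eta\|\delta z\|$.

Together these estimates give $\|\delta z\|\lesssim\mathrm{poly}(B)\eta\|\delta z\|$, and the coefficient is less than $1/2$. So $\|\delta z\|$ is bounded independently of $t_3$. All variations are therefore $O(e^{-t/2})$.

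*The equilibrium.* The velocity of the trajectory solves the variational equation, so the trajectory converges to an equilibrium. The same estimates apply along this constant solution, so it is exponentially stable.

The potentials of the network are an affine image of $(z,e,\omega)$. By (5), the image subspace contains $Wx+\theta$ for every $x$. The eigenvalues of the network's Jacobian are therefore among those just considered, together with $-1$ in the transverse directions. Thus the equilibrium of (1) is exponentially stable.

Basins of such equilibria are open, so the limit is a locally constant function of $q_0\in V_m$. Since $V_m$ is convex, the limit is the same for all these cues.

*Its position.* Let $\mathbf a=(a_1,\dots,a_M)$ range over the product of balls (13). Let $Y_m(\mathbf a)$ be the vector of visible potentials at the $m$th equilibrium. The weights and the loading map are continuous in $\mathbf a$, so exponential stability makes $Y_m$ continuous. Part B showed that $|Y_m(\mathbf a)-a_m|\le\varepsilon/2$. Hence

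$$\mathbf a\mapsto\big(f^{-1}(y_m)+a_m-Y_m(\mathbf a)\big)_{m=1}^M$$

maps the product of balls into itself. By Brouwer's theorem it has a fixed point. There $Y_m=f^{-1}(y_m)$ for every $m$. With this output table, both a) and b) hold. ∎

## VI. THE CAPACITY OF THE NETWORK

Fix the total number $N$ of neurons and the number $I$ of visible ones. Let $M(N,I,k)$ be the largest $M$ with the following property. For any $M$ distinct vectors and every sufficiently small $\varepsilon$, some network satisfies part b) of Theorem 4, and its output from every cue in $V_m$ eventually stays within $\varepsilon$ of $y_m$ under any $k$ permanent hidden faults.

**Theorem 5:** There are absolute constants $c,C>0$ such that, for $N\ge CI$ and $0\le k\le cN$,

$$c\,\frac{N^2}I\le M(N,I,k)\le\frac{N(N+1)}I.$$

*Proof:* The lower bound is Theorem 4 with $J=N-I$, after adjusting the constants.

The upper bound is the counting argument of [1]. By the implicit function theorem, the tuples $(W,\theta,u_1,\dots,u_M)$ in which every $u_m$ is a nondegenerate equilibrium form a smooth manifold of dimension $N(N+1)$. The visible outputs define a smooth map from this manifold to $\mathbb R^{MI}$. Its image has measure zero if $MI>N(N+1)$. ∎

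## VII. CONCLUSIONS

When $N\ge CI$, the counting bound of Atiya and Abu-Mostafa gives the true order of the analog capacity. This remains so when the memory must return the nearest stored vector, and must keep any prescribed accuracy while a constant fraction of its hidden neurons work against it. Spurious equilibria and limit cycles of the undamaged memory, if there are any, can attract only nearly tied cues. More generally, protection against such faults costs a tanh network only a constant factor in the number of neurons.

The constants have not been optimized, and the tolerated fraction is small. The networks are dense and asymmetric, and they are not of the circular layered form used in [1]. Their weights are large and must be set accurately, and they are constructed rather than learned. We claim nothing about initial states other than loaded cues, apart from local stability. The largest tolerable fraction of faults, and the corresponding question for symmetric weights, remain open.
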